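# Optimal complexity guarantees for bilevel convex optimization beyond exact regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast first-order methods can solve simple bilevel convex problems when Tikhonov regularization is not exact. The upper level is strongly convex, and a problem class is specified by a bound on the regularization path in a Hilbert space of twice continuously differentiable functions. On every such class, linear extrapolation of runs of the regularized accelerated proximal method (R-APM) is optimal among all deterministic first-order methods, up to a constant in the error and a factor $\log^2K$ in the number $K$ of iterations. For analytic paths, single-level complexity is attainable if and only if finitely many values and derivatives of the path reproduce the solution exactly. For paths with a convergent expansion in $\eta^{1/q}$, which include those of all semialgebraic problems, the dimension-free complexity is $\Theta(q^2\sqrt\kappa\log^2(1/\epsilon))$. Here $\eta$ is the regularization parameter and $\kappa$ is a condition number.

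## I. Introduction

We study the simple bilevel problem
$$\min\ f(x)\quad\text{s.t.}\quad x\in X^*_{\bar h}\triangleq\operatorname*{argmin}_{x\in\mathbb R^n}\{\bar h(x)\triangleq h(x)+\omega(x)\},\tag{1}$$
where $f$ is smooth and strongly convex, $h$ is smooth and convex, and $\omega$ is convex and possibly nonsmooth. It models the selection of one optimal solution among many, as in over-parameterized learning and ill-posed inverse problems. Its solution $x^*$ is the limit, as $\eta\downarrow0$, of the *regularization path*
$$x_\eta\triangleq\operatorname*{argmin}_{x\in\mathbb R^n}\ \{\bar h(x)+\eta f(x)\}.\tag{2}$$

Samadi, Burbano, and Yousefian [1] apply FISTA [2] to (2) with a constant $\eta$. They show that this method, R-APM, has single-level complexity when the lower level has weak sharp minima. The reason is that regularization is then *exact* [3]: the path is constant near $\eta=0$. Weak sharpness is restrictive, and [1] asks how to proceed without it.

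This raises two questions. Is exactness necessary for single-level complexity? And when the path is not constant, can another first-order method make better use of its regularity than R-APM does? We answer both for classes defined by a Hilbert norm of the path.

**Table I.** Related guarantees. "One-sided" bounds $f-f^*$ and $\bar h-\bar h^*$, and "two-sided" also bounds $|f-f^*|$. The first two rows do not require strong convexity.

| Reference | Assumption | Criterion | Complexity |
|---|---|---|---|
| Samadi et al. [1] | weak sharpness | two-sided | $\mathcal O(\epsilon^{-1/2})$ |
| Zhang et al. [6] | compact domain | one-sided | $\tilde\Theta(\epsilon^{-1/2})$ |
| Chen et al. [7] | error bound of order $r$ | two-sided | $\tilde{\mathcal O}(\epsilon^{-(r-1)/2})$ |
| Song et al. [8] | error bound of order $r>1$ | one-sided | $\tilde{\mathcal O}(\epsilon^{-(r-1)/(2r)})$ |
| **Theorem 1** | any admissible path norm | distance to $x^*$ | characterized up to $\log^2K$ |
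| **Theorem 3** | path holomorphic in $\eta^{1/q}$ | distance to $x^*$ | $\Theta(q^2\sqrt\kappa\log^2(1/\epsilon))$ |

Early rates for (1) concerned only the lower level [4], [5]. Zhang et al. [6] obtained near-optimal one-sided guarantees, with lower bounds inherited from single-level problems. They also showed that zero-respecting methods cannot give two-sided guarantees without further assumptions. Under Hölderian error bounds, Chen et al. [7] obtained polynomial rates, and a linear rate in the weakly sharp, strongly convex case. Song et al. [8] improved the one-sided rates and found the sharp order of the bias of a single $x_\eta$.

Reducing this bias by extrapolation is an old idea. It appears for penalty trajectories in [9], with fractional powers in the endgame of Morgan, Sommese, and Wampler [10], and for smoothing and ridge regression in the work of Bach [11]. Our contribution is to prove that it is essentially optimal and to find its cost.

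(i) We reduce the oracle complexity of (1) to a design problem for scalar functions on $[0,1]$. Extrapolated R-APM nearly attains the resulting bound on every admissible class (Theorem 1).

(ii) We prove a converse to the principle behind [1]. On analytic classes, a linear rate requires an exact extrapolation formula with finitely many terms (Theorem 2).

(iii) For paths with a convergent fractional power series, we determine the complexity up to an absolute constant. The price of inexact regularization is exactly one additional logarithm (Theorem 3).

Section II defines the problem classes. Section III presents the algorithm and its guarantee. Section IV proves the main results, Section V gives examples, and Section VI concludes.

## II. Mathematical preliminaries

### A. Notation

For a self-adjoint operator $A$ on a Hilbert space, let $A[g]\triangleq\langle g,Ag\rangle$. We write $gg^\top$ for the operator $u\mapsto\langle g,u\rangle g$. Determinants are taken only of finite-rank perturbations of the identity, so they are determinants on a finite-dimensional subspace. The indicator function of a set $Z$ is $\iota_Z$.

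**Lemma 1** (Matrix Chernoff bound [12, Theorem 1.1]). Let $X_j$ be finitely many independent random $d\times d$ matrices with $0\preceq X_j\preceq I/\Lambda$ and $\sum_j\mathbb EX_j=I$. Then $\sum_jX_j\succeq I/2$ with probability at least $1-de^{-\Lambda/8}$.

### B. Regularized optimization problem

**Assumption 1.** (i) $f$ is $1$-strongly convex, $h$ is convex, and both are $\kappa$-smooth, where $\kappa\ge36$.

(ii) $\omega$ is proper, closed, and convex, and $X^*_{\bar h}\neq\emptyset$.

Fix an integer $q\ge1$ and parametrize the path by
$$x(t)\triangleq x_{t^q}\quad(0<t\le1),\qquad x(0)\triangleq x^*.$$
The path is continuous at $0$. Indeed, comparison with $x^*$ in (2) gives $f(x_\eta)\le f(x^*)$ and $\bar h(x_\eta)\le\bar h(x^*)+\eta(f(x^*)-\min f)$. Hence $x_\eta$ is bounded and all its cluster points solve (1).

The normalizations lose no generality. Suppose $f$ is $\mu$-strongly convex, the smoothness constants are $L_f$ and $L_h$, and the range of interest is $\eta\le\rho$. Dividing $f$ by $\mu$ and $\bar h$ by $\rho\mu$ gives Assumption 1 with
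$$\kappa=\max\{36,\ L_f/\mu,\ L_h/(\rho\mu)\}.$$
Replacing each function $g$ by $M^{-2}g(M\,\cdot)$ preserves $\kappa$ and divides the path by $M$.

**Definition 1** (Path classes). A Hilbert space $\mathcal H$ of real functions on $[0,1]$ is *admissible* if it contains the functions $1$ and $t$ and embeds continuously in $C^2[0,1]$. Let $C_{\mathcal H}$ bound $|g|,|g'|,|g''|$ on its unit ball.

The class $\mathcal P=\mathcal P(\mathcal H,q,\kappa)$ consists of all problems, in all dimensions, that satisfy Assumption 1 and for which $\langle e,x(\cdot)\rangle$ lies in the unit ball of $\mathcal H$ for every unit vector $e$.

Let $\phi(t)\in\mathcal H$ represent evaluation at $t$, so that $g(t)=\langle g,\phi(t)\rangle$. The map $\phi$ is Lipschitz and never zero. On $\mathcal P$, every finite linear combination satisfies
$$\Big\|x(t)-\sum_ic_ix(t_i)\Big\|\le\Big\|\phi(t)-\sum_ic_i\phi(t_i)\Big\|_{\mathcal H}.\tag{3}$$

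A *method* is any deterministic procedure that knows $\omega$ and the class, adaptively queries $(f,\nabla f,h,\nabla h)$ at arbitrary points, and returns a point $\hat x$. We impose no span condition. Let $\mathcal E(K)$ be the infimum, over methods making $K$ queries, of $\sup_{\mathcal P}\|\hat x-x^*\|$.

### C. The design problem

**Definition 2.** For nodes $t_1,\dots,t_K\in[0,1]$, put $\phi_k\triangleq\phi(t_k)$, $R_0\triangleq I$, and
$$\theta_k\triangleq3\sqrt{t_k^q/\kappa},\qquad R_k\triangleq R_{k-1}-\theta_k\frac{(R_{k-1}\phi_k)(R_{k-1}\phi_k)^\top}{R_{k-1}[\phi_k]}.\tag{4}$$
The *design value* is
$$\Sigma(K)\triangleq\min_{t_1,\dots,t_K}R_K[\phi(0)]^{1/2}.$$

Since $\theta_k\le1/2$, we have $R_{k-1}/2\preceq R_k\preceq R_{k-1}$. Thus $\Sigma(K)>0$, and the minimum is attained by continuity. In statistical terms, step $k$ observes a Gaussian process at $t_k$ and removes the fraction $\theta_k$ of its remaining variance there.

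For $S\subseteq\{1,\dots,K\}$, define
$$w_k\triangleq\frac{\theta_k}{(1-\theta_k)R_{k-1}[\phi_k]},\qquad W_k\triangleq w_k\phi_k\phi_k^\top,\qquad G_S\triangleq I+\sum_{k\in S}W_k,$$
and let $G\triangleq G_{\{1,\dots,K\}}$. Nodes $t_k=0$ have $W_k=0$ and can be discarded.

**Lemma 2.** (i) $R_k^{-1}=G_{\{1,\dots,k\}}$ and $w_kR_k[\phi_k]=\theta_k$.

(ii) Let $\Delta=2\sum_{k\notin S}\theta_k$. Then $\det G\le e^{\Delta}\det G_S$ and $G\preceq e^\Delta G_S$.

(iii) For any positive weights $\tilde w_k$ and any $g\in\mathcal H$,
$$\Big(I+\sum_{k\in S}\tilde w_k\phi_k\phi_k^\top\Big)^{-1}[g]=\min_c\Big\{\Big\|g-\sum_{k\in S}c_k\phi_k\Big\|^2+\sum_{k\in S}\frac{c_k^2}{\tilde w_k}\Big\}.\tag{5}$$

*Proof.* Parts (i) and (iii) follow from the Sherman–Morrison–Woodbury formula.

For (ii), add the missing $W_k$ to $G_S$ in increasing order of $k$. Just before $W_k$ is added, the current operator dominates $R_{k-1}^{-1}$. The determinant therefore grows by a factor of at most
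$$1+w_kR_{k-1}[\phi_k]=(1-\theta_k)^{-1}\le e^{2\theta_k}.$$
Finally, all eigenvalues of $G_S^{-1/2}GG_S^{-1/2}$ are at least $1$, so the largest is at most their product. ∎

## III. The algorithm

For $\eta\in(0,1]$, a *round of R-APM* means $\lceil9\sqrt{\kappa/\eta}\,\rceil$ iterations of FISTA on $(h+\eta f)+\omega$ with stepsize $1/(2\kappa)$. Each iteration uses one query and one proximal step.

Algorithm 1 runs R-APM at several constant parameters and combines the results linearly. Its inputs will depend on the class and the target accuracy, but not on the individual problem.

> **Algorithm 1: Extrapolated R-APM**
>
> 1. **Input:** nodes $\tau_1,\dots,\tau_N\in(0,1]$, coefficients $c_{ij}$ for $j<i\le N+1$, and an integer $J$.
> 2. **For** $i=1,\dots,N$: starting from $\sum_{j<i}c_{ij}z_j$, run $J$ consecutive rounds of R-APM with $\eta=\tau_i^q$, and call the result $z_i$.
> 3. **Return** $\hat x=\sum_{j\le N}c_{N+1,j}z_j$.

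**Lemma 3.** Under Assumption 1, a round takes at most $10\sqrt{\kappa/\eta}$ iterations and divides the distance to $x_\eta$ by at least $3$.

*Proof.* By [2, Theorem 4.4], $k$ iterations from $y$ leave an objective gap of at most $4\kappa\|y-x_\eta\|^2/(k+1)^2$. By $\eta$-strong convexity, the distance is multiplied by at most $\sqrt{8\kappa/\eta}/(k+1)\le1/3$. ∎

A design may spread its queries over many nodes, whereas R-APM needs a whole round at each node. We resolve this by leverage-score sampling, as in the online row sampling of Cohen, Musco, and Pachocki [13]. Randomness is used only to prove that suitable inputs exist.

**Lemma 4.** For every $K\ge1$ there are inputs for which Algorithm 1 has error at most $2\Sigma(K)$ on $\mathcal P$ and takes at most $CK\ln^2(2K)$ iterations. The constant $C$ is absolute.

*Proof.* Take an optimal design and discard its zero nodes. Let $\Lambda=8\ln(4K^2)$. Put each $k$ in a set $S$ independently with probability $\beta_k=\min\{1,\Lambda\theta_k\}$, and define
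$$\tilde w_k=w_k/\beta_k,\qquad\tilde G_k=I+\sum_{j\in S,\,j\le k}\tilde w_j\phi_j\phi_j^\top.$$
Then $\mathbb E\tilde G_k=R_k^{-1}$. For $j\le k$, Lemma 2(i) gives $\|R_k^{1/2}W_jR_k^{1/2}\|\le\theta_j$.

Apply Lemma 1 to $R_k^{1/2}\tilde G_kR_k^{1/2}$ on the span of the $\phi_j$, splitting the deterministic summands into small pieces. By a union bound, with probability at least $3/4$,
$$\tilde G_k^{-1}\preceq2R_k\quad\text{for all }k.$$
By Markov's inequality, $\sum_{k\in S}\theta_k^{-1}\le2\Lambda K$ with probability at least $1/2$. Fix a set $S$ with both properties.

Use the nodes $t_k$, $k\in S$, in their original order, and let $J=\lceil\log_3\sqrt{8K}\rceil$. We choose the coefficients inductively so that
$$\|z_k-x(t_k)\|\le(K\tilde w_k)^{-1/2}.$$
Suppose this holds for all indices of $S$ below $k$. Given $t$, let $c$ minimize (5) over those indices, with $g=\phi(t)$. By (3) and Cauchy–Schwarz,
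$$\begin{aligned}\Big\|x(t)-\sum c_jz_j\Big\|&\le\Big\|\phi(t)-\sum c_j\phi_j\Big\|+\Big(\sum c_j^2/\tilde w_j\Big)^{1/2}\\&\le\big(2\tilde G_{k-1}^{-1}[\phi(t)]\big)^{1/2}\le2R_{k-1}[\phi(t)]^{1/2}.\end{aligned}\tag{6}$$
For $k\in S$, start the run from this combination with $t=t_k$. Since $R_{k-1}[\phi_k]\le2\theta_k/w_k\le2/\tilde w_k$, the initial error is at most $(8/\tilde w_k)^{1/2}$. Lemma 3 completes the induction.

For the output, use (6) with $k=K+1$ and $t=0$. The total number of iterations is at most $30J\sum_{k\in S}\theta_k^{-1}\le60J\Lambda K$. ∎

## IV. Main results

### A. Near-optimality on every path class

**Theorem 1.** For every $q$ there is $\kappa_0(q)$ such that the following hold for all admissible $\mathcal H$, all $\kappa\ge\kappa_0(q)$, and all $K\ge1$.

(i) [Lower bound] $\mathcal E(K)\ge c\,\Sigma(K)$, where $c>0$ depends only on $\mathcal H$ and $q$. This holds even when $f=\frac12\|\cdot\|^2$ and $\omega=0$.

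(ii) [Near-optimality] If some method attains error $\epsilon$ on $\mathcal P$ with $K$ queries, then Algorithm 1 attains error $2\epsilon/c$ with $CK\ln^2(2K)$ iterations.

The proof uses a resisting oracle and smooths a maximum of affine functions, as in [14], [15]. The new difficulty is that the answers must remain consistent with an entire regularization path of prescribed shape.

*Proof.* Part (ii) follows from (i) and Lemma 4. We prove (i) for a fixed method, with $f=\frac12\|\cdot\|^2$ and $\omega=0$.

**Step 1: Setting up.** Take an orthonormal basis of $\mathcal H$ whose first element is constant. Let $\phi^d(t)\in\mathbb R^d$ list the values at $t$ of its first $d$ elements. Then $\phi^d$ and its first two derivatives have norm at most $C_{\mathcal H}$.

The inner products $\langle\phi^d(t),\phi^d(u)\rangle$ converge uniformly to $\langle\phi(t),\phi(u)\rangle$. Moreover, $R_K[\phi(0)]$ is a continuous function of the $\theta_k$ and of a Gram matrix whose diagonal is bounded away from zero. We can therefore fix $d$ so that the design value for $\phi^d$ is at least $\Sigma(K)/2$.

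For a small $\delta>0$, define
$$\chi(t)=1+t^q/\kappa,\qquad s(t)=t^q/\chi(t),\qquad\xi(t)=\delta\chi(t)\phi^d(t),$$
$$\nu(t)=\tfrac12\chi(t)^2(1-t/8)^2+\tfrac12\|\xi(t)\|^2,\qquad v(t)=\int_0^t\nu(\tau)s'(\tau)\,d\tau.$$
Note that $s'=qt^{q-1}/\chi^2$. Work in dimension $n=2K+d+2$, fix a unit vector $e_0$, and let $Z$ be the ball of radius $9/8$ about the origin.

The oracle will choose nodes $t_k$ and vectors $e_k$ with $e_0,e_1,\dots$ orthonormal. In this proof, $R_k$ is given by (4) with $\phi^d$ in place of $\phi$. Rescaling $\phi_k$ does not change (4), so
$$R_k=R_{k-1}-a_ka_k^\top,\qquad a_k=\frac{\sqrt{\theta_k}}{\sigma_k}R_{k-1}\xi(t_k),\qquad\sigma_k^2=R_{k-1}[\xi(t_k)].$$
Define
$$p_k(t)=\chi(t)(1-t/8)e_0+\sum_{j\le k}\langle a_j,\xi(t)\rangle e_j,$$
$$P_k(t;z)=v(t)+s(t)\big(\nu(t)-\langle p_k(t),z\rangle+R_k[\xi(t)]\big).$$

We claim that $P_k(\cdot\,;z)$ has a unique maximizer on $[0,1]$ for every $z\in Z$. Below, $o(1)$ denotes terms that tend to zero with $\delta C_{\mathcal H}+1/\kappa$, at a rate depending only on $q$. They are uniform in $k$, $d$, and the nodes because $R_k+\sum_{j\le k}a_ja_j^\top=I$.

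Write $P_k=v+sm$ and $r=t\chi/q$. Then $\partial_tP_k=s'\cdot(\nu+m+rm')$. Up to $o(1)$,
$$\nu'\le-\tfrac7{64},\qquad m'=\nu'+\tfrac18\langle e_0,z\rangle\le\tfrac2{64},\qquad m''=\tfrac1{64},\qquad0\le r,r'\le1.$$
Hence
$$(\nu+m+rm')'=\nu'+(1+r')m'+rm''\le-\tfrac1{32}+o(1).$$
Since $s'>0$ on $(0,1]$, the claim follows when the $o(1)$ terms are small. We fix $\kappa_0(q)$ and $\delta=\delta(q,C_{\mathcal H})$ so that they are small enough here and in Step 4.

**Step 2: Answering a query.** Let $y_k$ be the $k$th query. Choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1},y_1,\dots,y_k$. For a trial value $t_k\in[0,1]$, define the affine function
$$\ell_k(z)=P_{k-1}(t_k;z)-\gamma_k\langle e_k,z\rangle,\qquad\gamma_k=\frac{3s(t_k)\sigma_k}{\sqrt{\theta_k}},\tag{7}$$
with $\gamma_k=0$ if $t_k=0$. Put
$$\psi_k=\iota_Z+\max_{j\le k}\ell_j,\qquad z_k=\operatorname*{argmin}_z\big\{\psi_k(z)+\tfrac\kappa2\|z-y_k\|^2\big\}.$$

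The quantities $a_k$, $\gamma_k$, and $z_k$ are continuous in the trial value, including at $0$. So is the unique maximizer of $P_k(\cdot\,;z_k)$. A continuous self-map of $[0,1]$ has a fixed point, so we can choose $t_k$ to be this maximizer. The oracle answers
$$h(y_k)=\psi_k(z_k)+\tfrac\kappa2\|z_k-y_k\|^2,\qquad\nabla h(y_k)=\kappa(y_k-z_k).$$

The optimality condition for $z_k$ reads
$$(\kappa+b)z_k=\kappa y_k-\sum_{j\le k}\lambda_j\nabla\ell_j,$$
with $b\ge0$ and $\lambda$ in the simplex. Thus $z_k\in\operatorname{span}\{y_k,e_0,\dots,e_k\}$ and $0\le\langle e_k,z_k\rangle\le\gamma_k/\kappa$. With $s=s(t_k)$, we obtain
$$\begin{aligned}\ell_k(z_k)-P_k(t_k;z_k)&=s\theta_k\sigma_k^2+\big(s\sqrt{\theta_k}\,\sigma_k-\gamma_k\big)\langle e_k,z_k\rangle\\&\ge s\theta_k\sigma_k^2-\gamma_k^2/\kappa\ge0,\end{aligned}$$
because $\theta_k^2\ge9s/\kappa$. By the choice of $t_k$,
$$\psi_k(z_k)\ge P_k(t;z_k)\quad\text{for all }t\in[0,1].\tag{8}$$

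**Step 3: The final function.** Let $\hat x$ be the output. Choose a linear isometry $V:\mathbb R^d\to\mathbb R^n$ whose range is orthogonal to $\hat x$ and to all $e_k$ and $y_k$. Define
$$p(t)=p_K(t)+VR_K^{1/2}\xi(t),\qquad Q(t;z)=v(t)+s(t)\big(\nu(t)-\langle p(t),z\rangle\big),$$
$$\psi(z)=\max\Big\{\psi_K(z),\ \max_{t\in[0,1]}Q(t;z)\Big\},\qquad h(y)=\min_z\big\{\psi(z)+\tfrac\kappa2\|z-y\|^2\big\}.$$
As a Moreau envelope, $h$ is convex and $\kappa$-smooth. It has a minimizer because $\psi$ has compact domain.

The point $z_k$ is orthogonal to the range of $V$ and to $e_j$ for $j>k$. Therefore $Q(t;z_k)\le P_k(t;z_k)$ for all $t$, and $\ell_j(z_k)\le P_k(t_j;z_k)$ for $j>k$. By (8), $\psi(z_k)=\psi_k(z_k)$.

Since $\psi\ge\psi_k$ everywhere, $z_k$ also minimizes $\psi+\frac\kappa2\|\cdot-y_k\|^2$. Thus all the answers are correct for $h$.

**Step 4: Identifying the path.** We have $p(t)=\chi(t)(1-t/8)e_0+U\xi(t)$, where
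$$U=\sum_ke_ka_k^\top+VR_K^{1/2}$$
is an isometry into $e_0^\perp$. Hence $\|p(t)\|^2=2\nu(t)$ and $p(t)\in Z$. Also,
$$\langle p(t)-p_k(t),p(u)\rangle=\langle\xi(t),R_k\xi(u)\rangle.\tag{9}$$
Direct substitution gives
$$Q(u;p(u))-Q(t;p(u))=\int_u^t\big(\nu(u)-\nu(\tau)\big)s'(\tau)\,d\tau-\frac{s(t)}2\|p(t)-p(u)\|^2.$$
Writing $\tau=(1-\lambda)u+\lambda t\ge\lambda t$, we find, for either order of $t$ and $u$,
$$\int_u^t(\tau-u)q\tau^{q-1}d\tau\ge\frac q{q+1}t^{q-1}(t-u)^2\ge\frac{s(t)}2(t-u)^2.$$
Use $-\nu'\ge\frac7{64}-o(1)$, $\|p'\|\le\frac18+o(1)$, and $\|\xi'\|=o(1)$ to obtain
$$Q(u;p(u))-Q(t;p(u))\ge\big(\tfrac3{64}-o(1)\big)s(t)(t-u)^2\ge s(t)\|\xi(t)-\xi(u)\|^2.\tag{10}$$
Next, (7), (9), and (10) give, with $t=t_k$,
$$\begin{aligned}\ell_k(p(u))&=Q(t;p(u))+s(t)\big(R_{k-1}[\xi(t)]-2\langle\xi(t),R_{k-1}\xi(u)\rangle\big)\\&\le Q(t;p(u))+s(t)R_{k-1}[\xi(t)-\xi(u)]\le Q(u;p(u)).\end{aligned}$$
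So the affine minorant $Q(u;\cdot)$ touches $\psi$ at $p(u)$. That is, $-s(u)p(u)\in\partial\psi(p(u))$.

At the point $x=(1-s(u)/\kappa)p(u)=p(u)/\chi(u)$, the envelope therefore has gradient $-s(u)p(u)=-u^qx$. This is the optimality condition for (2) with $\eta=u^q$. Consequently,
$$x(t)=(1-t/8)e_0+\delta U\phi^d(t)$$
for $t\in(0,1]$, and by continuity also for $t=0$.

**Step 5: Conclusion.** Projecting $\hat x-x^*$ onto the range of $V$ gives
$$\|\hat x-x^*\|\ge\delta R_K[\phi^d(0)]^{1/2}\ge\delta\,\Sigma(K)/2.$$
For every unit vector $e$, we have $\|\langle e,x(\cdot)\rangle\|_{\mathcal H}\le M\triangleq\|1-t/8\|_{\mathcal H}+\delta$. The number $M$ does not depend on the method. The rescaling of Section II-B therefore proves (i) with $c=\delta/(2M)$. ∎

**Remark 1** (Suboptimality and infeasibility). Suppose $\|\hat x-x^*\|\le\epsilon$. One proximal gradient step on $\bar h$ with stepsize $1/\kappa$ gives a point $x^+$, still within $\epsilon$ of $x^*$, with
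$$\bar h(x^+)-\bar h^*\le\tfrac\kappa2\epsilon^2,\qquad|f(x^+)-f^*|\le\|\nabla f(x^*)\|\epsilon+\tfrac\kappa2\epsilon^2.$$
Our upper bounds therefore control both error metrics of [1].

### B. When is single-level complexity possible?

We say that $\mathcal H$ is *finitely exact* if there are finitely many points $\tau_i\in(0,1]$, integers $r_i\ge0$, and scalars $c_i$ such that
$$g(0)=\sum_ic_i\,g^{(r_i)}(\tau_i)\quad\text{for all }g\in\mathcal H.\tag{11}$$
Exact regularization in the sense of [1], [3] is the one-term identity $x(0)=x(\tau)$.

**Theorem 2.** Let $\mathcal H$ be admissible, let its elements be real analytic on $(0,1]$, and let $\kappa\ge\kappa_0(q)$.

(i) [Sufficiency] If $\mathcal H$ is finitely exact, Algorithm 1 attains error $\epsilon$ on $\mathcal P$ in $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ iterations. The constant depends only on $\mathcal H$ and $q$.

(ii) [Necessity] Otherwise $\mathcal E(K)\ge e^{-o(K)}$, so no method has a linear rate on $\mathcal P$.

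*Proof.* (i) Let $r=\max r_i$ and $a=\frac12\min\tau_i$. By the closed graph theorem, restriction is a bounded map from $\mathcal H$ to $C^{r+1}[a,1]$.

Replace the derivatives in (11) by backward differences with a small spacing $\Delta$. The resulting formula has a bounded number of nodes in $[a,1]$, coefficients of size $\mathcal O(\Delta^{-r})$, and error $\mathcal O(\Delta)$ on the unit ball. Take $\Delta$ proportional to $\epsilon$ and start every run from $0$. By (3) and Lemma 3, $J=\mathcal O(\log(1/\epsilon))$ suffices.

(ii) We first show that for every $j\ge1$ and $a\in(0,1)$,
$$d_{j,a}\triangleq\inf_{\tau\in[a,1]^j}\operatorname{dist}\big(\phi(0),\operatorname{span}\{\phi(\tau_1),\dots,\phi(\tau_j)\}\big)>0.$$
By compactness, it suffices to find a positive lower bound near each $\tau^*\in[a,1]^j$.

Let $\mathcal R$ be the ring of convergent power series in $\tau-\tau^*$. It is a Noetherian local ring, with maximal ideal $\mathfrak m$. For $g\in\mathcal H$, put $\hat g=(g(\tau_1),\dots,g(\tau_j))\in\mathcal R^j$. Let $\mathcal N$ be the submodule generated by those $\hat g$ with $g(0)=0$.

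No identity (11) holds. By linear algebra, for every $r$ there is then $g_r\in\mathcal H$ with $g_r(0)=1$ that vanishes to order $r$ at each $\tau_i^*$. Writing $1=(1-g_r)+g_r$ gives $\hat1\in\mathcal N+\mathfrak m^r\mathcal R^j$.

Krull's intersection theorem [16, Corollary 10.19] states that $\bigcap_r\mathfrak m^rE=0$ for every finitely generated $\mathcal R$-module $E$. With $E=\mathcal R^j/\mathcal N$, it gives $\hat1\in\mathcal N$. Thus there are finitely many $u_l\in\mathcal H$ with $u_l(0)=0$, and analytic germs $b_l$, such that
$$g_\tau=1-\sum_lb_l(\tau)u_l$$
vanishes at $\tau_1,\dots,\tau_j$ for all $\tau$ near $\tau^*$. Since $g_\tau(0)=1$, the distance in question is at least $1/\|g_\tau\|_{\mathcal H}$. This is locally bounded away from zero, so $d_{j,a}>0$.

Now take any design and let $T=\{k:t_k\ge a\}$. Lemma 2(ii) gives $G\preceq e^{K\sqrt a}G_T$ and $\det G\le e^K$.

Starting from $S=\emptyset$, keep adding an index of $T$ to $S$ as long as some index multiplies $\det G_S$ by more than $e^{K/j}$. This stops with $|S|\le j$. Every remaining $k\in T$ has $w_kG_S^{-1}[\phi_k]\le e^{K/j}$, and hence $W_k\preceq e^{K/j}G_S$. Therefore $G_T\preceq(1+Ke^{K/j})G_S$.

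By (5), $G_S^{-1}[\phi(0)]\ge d_{j,a}^2$. We conclude that
$$\Sigma(K)^2\ge\frac{d_{j,a}^2\,e^{-K\sqrt a}}{1+Ke^{K/j}}.$$
Thus $\limsup_K K^{-1}\ln\Sigma(K)^{-2}\le\sqrt a+1/j$. Let $j\to\infty$ and $a\to0$, and apply Theorem 1(i). ∎

**Remark 2** (Scope). Theorem 2 concerns what follows from assumptions on the path. Additional structure of $h$ away from the path, such as being quadratic, defines a smaller class and may allow faster methods.

### C. The exact complexity for fractional power series

Let $\mathcal A(q,\kappa)$ be the class of problems satisfying Assumption 1 for which $x(t)$, $0\le t<1$, extends holomorphically to the open unit disc with $\|x(z)\|\le1$. On this class we remove the logarithmic gap of Theorem 1.

**Theorem 3.** (i) [Upper bound] Let $\epsilon\in(0,1)$. Algorithm 1 attains error $\epsilon$ on $\mathcal A(q,\kappa)$ within $60\sqrt\kappa\,\lceil4q\ln(2/\epsilon)\rceil^2$ iterations.

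(ii) [Lower bound] Let $\kappa\ge\kappa_0(q)$. For every method making $K$ queries there is a problem in $\mathcal A(q,\kappa)$, with $f=\frac12\|\cdot\|^2$, $\omega=0$, and $h$ semialgebraic, on which
$$\|\hat x-x^*\|\ge c_q\exp\Big(-\frac{288\sqrt K}{q\,\kappa^{1/4}}\Big).$$
Here $c_q\in(0,\frac12]$ depends only on $q$.

Hence, for $\kappa\ge\kappa_0(q)$ and $\epsilon\le c_q^2$, the complexity is $\Theta(q^2\sqrt\kappa\ln^2(1/\epsilon))$ with absolute constants.

*Proof.* (i) We use the classical optimal recovery formula for bounded analytic functions [17]. Let $m=\lceil4q\ln(2/\epsilon)\rceil$ and
$$\tau_i=1-\frac{m+i}{4qm}\quad(1\le i\le m),\qquad b(z)=\prod_{i=1}^m\frac{\tau_i-z}{1-\tau_iz}.$$
Apply the residue theorem to $x(z)b(0)/(zb(z))$ on circles of radius tending to $1$, where $|b|\to1$. This gives
$$\Big\|x^*-\sum_ic_ix(\tau_i)\Big\|\le b(0)\le e^{-m/(4q)},\qquad c_i=(1-\tau_i^2)\prod_{j\ne i}\frac{\tau_j(1-\tau_i\tau_j)}{\tau_j-\tau_i}.$$
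Since $1-\tau_i\tau_j\le1/q$,
$$\sum_i|c_i|\le\sum_i\frac{(4m)^{m-1}}{(i-1)!\,(m-i)!}=\frac{(8m)^{m-1}}{(m-1)!}\le22^m.$$
Start every run from $0$, take $J=4m$, and return $\sum_i c_iz_i$. The error is at most $e^{-m/(4q)}+(22/81)^m\le\epsilon$. As $\tau_i^q\ge1/2$, each of the $4m^2$ rounds takes at most $15\sqrt\kappa$ iterations.

(ii) Let $\zeta=2^{-1/q}$. Let $\mathcal H\cong\ell^2$ be the admissible space with
$$\phi(t)=\sqrt{1-\zeta^2}\,\big(1,\zeta t,(\zeta t)^2,\dots\big).$$
A path in $\mathcal P$ is the image of $\phi$ under a linear contraction, and $\|\phi(z)\|\le1$ for $|z|<1$. Thus $\mathcal P\subseteq\mathcal A(q,\kappa)$. With the monomial basis, the function $Q$ in the proof of Theorem 1 is a polynomial, so $h$ is semialgebraic. It remains to bound $\Sigma(K)$.

Take a design without zero nodes, and put
$$u_k=\zeta t_k,\qquad\pi_k=\operatorname{tr}(G^{-1}W_k),\qquad T=K/\sqrt\kappa,$$
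$$H(y)=\ln\det\Big(I+\sum_ku_k^{2y}W_k\Big).$$
Deleting the first row and column of $G$ leaves $I+\sum_ku_k^2W_k$. By Cramer's rule,
$$R_K[\phi(0)]=(1-\zeta^2)e^{H(1)-H(0)}.$$
By Cauchy–Binet, $e^{H(y)}$ is a nonnegative combination of exponentials in $y$, so $H$ is convex. Therefore
$$H(0)-H(1)\le-H'(0)=2\sum_k\pi_k\ln(1/u_k).\tag{12}$$
We claim that for every $u\in(0,1)$,
$$\sum_{k:\,u^2\le u_k\le u}\pi_k\le9\sqrt T\,u^{q/8}.\tag{13}$$

Write $[u^2,u]=[a-r,a+r]$, and note that $a+2r=u(3-u)/2\le\sqrt u<1$. Define
$$A=\sum_{|u_k-a|\le r}W_k,\qquad B=I+\sum_{|u_k-a|>2r}W_k.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $B^{-1/2}AB^{-1/2}$. Since $G\succeq A+B$, the left side of (13) is at most $\sum_i\lambda_i/(1+\lambda_i)$.

The indices missing from $B$ have $\theta_k=3\sqrt{2u_k^q/\kappa}\le3\sqrt{2/\kappa}\,u^{q/4}$. By Lemma 2(ii),
$$D\triangleq\sum_i\ln(1+\lambda_i)\le\ln\frac{\det G}{\det B}\le9Tu^{q/4}.$$

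Next we show that the $\lambda_i$ decay geometrically, a phenomenon familiar for Hankel and Pick matrices [18]. Identify $\ell^2$ with the Hardy space of the unit disc, so that $W_k[g]$ is a positive multiple of $g(u_k)^2$. We have $\|(z-a)g\|\ge(1-a)\|g\|\ge2r\|g\|$, and hence
$$A[(z-a)g]\le r^2A[g],\qquad B[(z-a)g]\ge4r^2B[g].$$
There is an $(i+1)$-dimensional space on which $A\ge\lambda_{i+1}B$. It contains an $i$-dimensional subspace of functions vanishing at $a$. Dividing these by $z-a$ gives an $i$-dimensional space on which $A\ge4\lambda_{i+1}B$. By the Courant–Fischer principle, $\lambda_i\ge4\lambda_{i+1}$.

Suppose exactly $j$ eigenvalues are at least $1$. Then
$$D\ge\sum_{l=0}^{j-1}\ln(1+4^l)\ge\frac{j(j+1)}2\ln2\ge\frac{j^2}3.$$
The other eigenvalues contribute at most $\min\{4/3,D\}\le\sqrt{4D/3}$ to $\sum_i\lambda_i/(1+\lambda_i)$. The whole sum is thus at most $\sqrt{3D}+\sqrt{4D/3}\le3\sqrt D$, which proves (13).

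The intervals $[u^2,u]$ with $u=e^{-2^l/q}$, $l\in\mathbb Z$, cover $(0,1)$. Hence
$$\sum_k\pi_k\ln(1/u_k)\le\frac{18\sqrt T}q\sum_{l\in\mathbb Z}2^le^{-2^l/8}\le\frac{36\sqrt T}q\int_0^\infty e^{-y/8}dy=\frac{288\sqrt T}q.$$
By (12), $\Sigma(K)\ge\sqrt{1-\zeta^2}\,e^{-288\sqrt T/q}$. Theorem 1(i) completes the proof. ∎

## V. Examples

**Weak sharp minima.** Suppose $\bar h-\bar h^*\ge\alpha\operatorname{dist}(\cdot,X^*_{\bar h})$. As shown in [1], $f-f^*\ge-\|\nabla f(x^*)\|\operatorname{dist}(\cdot,X^*_{\bar h})$. Hence $x_\eta=x^*$ whenever $\eta\|\nabla f(x^*)\|\le\alpha$. After scaling, the problem belongs to the class of the finitely exact space $\operatorname{span}\{1,t\}$. Theorem 2(i) recovers the known linear rate [7].

**Semialgebraic data.** Suppose $f$ and $\bar h$ are semialgebraic. Examples include least squares over an $\ell_1$-ball or over the semidefinite cone, with a strongly convex quadratic upper level. Then $x_\eta$ is a bounded semialgebraic function of $\eta$. By Puiseux's theorem, near $0$ it is a convergent power series in $\eta^{1/q}$ for some $q$.

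Let this series converge and be bounded by $M$ for $|\eta|<\rho$. Theorem 3(i) gives error $\epsilon\le M/2$ in
$$\mathcal O\Big(q^2\sqrt{\frac{L_h+\rho L_f}{\rho\mu}}\ \ln^2\frac M\epsilon\Big)$$
iterations, and every run uses a constant $\eta\in[\rho/2,\rho]$. The radius $\rho$ plays the role of the threshold on $\eta$ in [1]. Like that threshold, it may be small, and the algorithm needs a valid value of it, as well as of $q$.

**Paths of finite smoothness.** Let $\mathcal H$ be the Sobolev space $H^r(0,1)$ with an integer $r\ge3$, and let $\kappa\ge\kappa_0(q)$. For small $\epsilon$, the complexity is $\sqrt\kappa\,\epsilon^{-q/(2r-1)}$, up to a factor $\log(1/\epsilon)$ and constants depending on $q$ and $r$.

For the lower bound, let $K\ge\sqrt\kappa$, $a=(\kappa/K^2)^{1/q}$, and $S=\{k:t_k\ge a\}$. Lemma 2(ii) gives $G\preceq e^6G_S$. The function $(1-t/a)_+^r$ equals $1$ at $0$, vanishes at the nodes in $S$, and has norm $\mathcal O(a^{1/2-r})$. By (5), $\Sigma(K)=\Omega(a^{r-1/2})$, and Theorem 1(i) applies.

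For the upper bound, use polynomial extrapolation from the nodes $a/r,2a/r,\dots,a$. Its coefficients do not depend on $a$. Its error is $\mathcal O(a^{r-1/2})$ by Taylor's formula and Cauchy–Schwarz. Choose $a$ proportional to $\epsilon^{2/(2r-1)}$ and apply Lemma 3.

## VI. Conclusions and future work

For classes defined by an admissible norm of the regularization path, constant-parameter R-APM with linear extrapolation is nearly as good as any deterministic first-order method. On analytic classes, single-level complexity is equivalent to a finite form of exact regularization. For fractional power series, the cost of inexactness is precisely one more factor of $\log(1/\epsilon)$.

Our results assume a strongly convex upper level, whereas [1] allows a merely convex one. The lower bounds concern deterministic methods and use instances whose dimension grows with $K$. The upper bounds assume exact arithmetic, which matters because the extrapolation coefficients can be large. Merely convex upper levels, randomized methods, and the factor $\log^2K$ in Theorem 1 remain for future work.

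## References

[1] S. Samadi, D. Burbano, and F. Yousefian, "Achieving optimal complexity guarantees for a class of bilevel convex optimization problems," arXiv:2310.12247, 2023.

[2] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[3] M. P. Friedlander and P. Tseng, "Exact regularization of convex programs," *SIAM J. Optim.*, vol. 18, 2008.

[4] A. Beck and S. Sabach, "A first order method for finding minimal norm-like solutions of convex optimization problems," *Math. Program.*, vol. 147, 2014.

[5] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM J. Optim.*, vol. 27, 2017.

[6] H. Zhang, L. Chen, J. Xu, and J. Zhang, "Functionally constrained algorithm solves convex simple bilevel problems," arXiv:2409.06530, 2024.

[7] P. Chen, X. Shi, R. Jiang, and J. Wang, "Penalty-based methods for simple bilevel optimization under Hölderian error bounds," arXiv:2402.02155, 2024.

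[8] W. Song, X. Shi, and R. Jiang, "Sharp regularization bounds for simple bilevel optimization: A value function approach," arXiv:2612.28016, 2026.

[9] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

[10] A. P. Morgan, A. J. Sommese, and C. W. Wampler, "A power series method for computing singular solutions to nonlinear analytic systems," *Numer. Math.*, vol. 63, 1992.

[11] F. Bach, "On the effectiveness of Richardson extrapolation in data science," *SIAM J. Math. Data Sci.*, vol. 3, 2021.

[12] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[13] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," in *APPROX/RANDOM*, 2016.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

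[16] M. F. Atiyah and I. G. Macdonald, *Introduction to Commutative Algebra*. Addison-Wesley, 1969.

[17] K. Yu. Osipenko, "Best approximation of analytic functions from information about their values at a finite number of points," *Math. Notes*, vol. 19, 1976.

[18] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.
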